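# HOW FAR CAN A CLIENT-COUNT SEARCH SEE BEYOND ITS POOL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Progress-guided participation seeks the smallest number of clients whose averaged gradient step lowers the loss in expectation. It tests a count only after collecting at least that many uploads. We determine how much of this cost can be removed. Consider one round with $M$ uniformly sampled clients, stepsize $\gamma\le 1/L$, an $L$-smooth objective in unrestricted dimension, and client gradients within $\sigma$ of their mean. Even when the global objective is known, the minimax error of predicting an $m$-client step from $b$ uploads is

$$\frac{L\gamma^2\sigma^2}{2m}\left(\frac{(m-b)_+}{m+b}+o(1)\right)$$

as $\min\{b,m\}\to\infty$ and $m/M\to0$. Moreover, in large federations with a convex objective, $b$ uploads cannot distinguish a smallest descending count of $b+1$ from an arbitrarily larger one. The lower bounds hide the sign of the curvature in a secret shared among the clients. For small steps with $L\gamma m\to\infty$, we also find the leading constant in the upload cost of testing descent with a fixed margin. That cost is linear in $m$ for smooth objectives. For quadratic objectives, with exact loss evaluations in the span of the uploads, it is $\Theta(\sqrt{m/(L\gamma)})$.

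## 1 INTRODUCTION

Uploads are the expensive messages in federated learning, and scalar loss values are cheap by comparison. Intelligent Selection of Participants (ISP; Anonymous, 2027) uses this asymmetry to choose the number of clients. It collects gradients from an auxiliary pool of $b$ clients, evaluates candidate steps formed from subsets of the pool, and accepts the first count that appears to descend.

ISP never tests a count above $b$. This cap makes the search expensive: auxiliary rounds account for 6,241 of the 14,343 uploads reported for CIFAR-10 with uniform sampling. Extrapolation seems a natural remedy. Gradient variance scales predictably with the count, so a few uploads and many loss evaluations might reveal how a large cohort would perform. We show exactly how far this works under the smoothness assumption used to analyze ISP.

**MAIN CONTRIBUTIONS.** All results concern one round with uniform sampling, exact gradients and losses, bounded client deviations, and unrestricted dimension.

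- **A sharp extrapolation law.** With the global objective known, the minimax prediction error is the fraction $(m-b)_+/(m+b)$ of the noise term in the descent lemma, up to $O(\min\{b,m\}^{-1/4}+m/M)$. Convexity halves the constant.
- **Necessity of the cap.** In large federations, a smallest descending count above the upload budget cannot be approximated within any fixed factor. This holds even for a known convex objective.
- **The cost of a descent test.** For small steps with $1/(L\gamma)\ll m\ll M$, testing descent at relative margin $\eta$ takes $(\frac{1-\eta}{1+\eta}+o(1))m$ uploads. The upper bound evaluates losses only in the span of the uploads. With that access, quadratic objectives take $\Theta_\eta(\sqrt{m/(L\gamma)})$ uploads.

## 2 RELATED WORK

**Count and batch-size selection.** Anonymous (2027) analyzes the accuracy of ISP inside its pool. Their Example F.1 shows that a small pool can contain no useful count, but leaves open whether a better estimator could find one. Adaptive sampling tests (Byrd et al., 2012) and the gradient noise scale (McCandlish et al., 2018) extrapolate through variance estimates or a quadratic model. Linear and square-root stepsize rules (Goyal et al., 2017; Hoffer et al., 2017) relate different batch sizes. Recent federated lower bounds (Novoselov et al., 2026; Wang, 2026) concern optimization complexity. We know of no earlier minimax result for predicting the loss of a cohort larger than the sample.

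**Statistical extrapolation.** Some quantities can be predicted far beyond the sample size, such as species counts (Orlitsky et al., 2016) and the attainable accuracy of linear models (Kong & Valiant, 2018). Our problem allows no consistent extrapolation by any fixed factor above one. At $b=m$ it resembles a bootstrap problem. Austern & Syrgkanis (2020) prove consistency of a centered bootstrap under third-order stability conditions, and Koltchinskii (2020) relies on Gaussian approximation. Our estimator of a smooth expectation needs only a Lipschitz gradient and has no dimension restriction.

**Tools.** The hard instances combine secret sharing (Shamir, 1979) with smooth convex interpolation (Taylor et al., 2017). Comparing two laws through a common martingale dilation is the easy direction of a duality of Bołbotowski & Bouchitté (2024). Our gradient-norm estimator is a sequential control variate, in the spirit of Oates et al. (2017). We prove the forms of these tools that we use.

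## 3 METHOD

### 3.1 Problem Setup

Let $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$, and fix the current model $x$. Write $g_i=\nabla f_i(x)$ and $\mu=\nabla f(x)$. For a uniform $m$-subset $C\subseteq[M]$, let $g(C)=\frac1m\sum_{i\in C}g_i$. The *response* and the count targeted by ISP are

$$\Phi(m)=\mathbb E f(x-\gamma g(C))-f(x),\qquad m^\star=\min\{m:\Phi(m)<0\}.$$

**Definition 3.1 (Controller).** A controller with budget $b$ contacts at most $b$ clients, adaptively and possibly at random, and receives their gradients at $x$.

- With *span access*, it also sees every $f_j$ exactly on $x+\operatorname{span}\{\text{gradients received}\}$.
- With *full access*, it additionally knows $f$ on all of $\mathbb R^d$.

Span access covers every loss evaluation made by the reference version of ISP. Full access corresponds to a perfect server-side surrogate. Some restriction on individual client losses is necessary, since unrestricted evaluations would reveal every $g_i$ without an upload.

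### 3.2 Estimating the Response

**RQ 1 (Extrapolation).** *How should $n\le m$ uploads imitate a cohort of size $m$?*

We divide the sum of their noise vectors by $(m+n)/2$. This multiplies the stepsize on the noise by $2n/(m+n)$, which lies between the linear and square-root rules.

**RQ 2 (A single cohort).** *How can one sum reveal an expectation over all cohorts?*

The fluctuations that matter come from directions of large variance. We shrink the sum in those directions and restore the lost covariance with Gaussian noise. Put $\tau=n^{-1/2}$, and for $V\succeq0$ define

$$A(V)=\tau(V+\tau I)^{-1},\qquad D(V)=\big(V-A(V)VA(V)\big)^{1/2}.$$

For vectors $y=(y_1,\dots,y_n)$, let $V=\frac1n\sum_k y_ky_k^\top$ and

$$W(y)=A(V)\sum_k y_k+\sqrt n\,D(V)Z,\qquad Z\sim\mathcal N(0,I).\tag{1}$$

The vector $W(y)$ lies in the span of the $y_k$.

**RQ 3 (The first-order term).** *How can $\|\mu\|^2$ be estimated with span access?*

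Given uploads $z_1,\dots,z_n$, let $P_k$ project onto the span of the first $k$, with $P_0=0$. Derivatives of $f$ along the span determine

$$\widehat N=\frac1n\sum_{k=1}^n\Big(\|P_{k-1}\mu\|^2+\langle\mu,(I-P_{k-1})z_k\rangle\Big).\tag{2}$$

Algorithm 1 combines these ingredients. It uses the remainder $Q_c(g)=f(c-\gamma g)-f(c)+\gamma\langle\nabla f(c),g\rangle$.

> **Algorithm 1** Response estimation
>
> 1. Set $n=\min\{b,m\}$. Draw $n$ clients uniformly with replacement and collect their gradients $z_1,\dots,z_n$.
> 2. **Full access:** with $c=x-\gamma\mu$, return
> $\widehat\Phi=f(c)-f(x)+\mathbb E_Z\,Q_c\big(\tfrac{2\sigma}{m+n}W((z-\mu)/\sigma)\big)$.
> 3. **Span access:** return
> $\widehat\Phi=-\gamma\widehat N+\mathbb E_Z\,Q_x\big(\tfrac{2\sigma}{m+n}W(z/\sigma)\big)$.

## 4 THEORETICAL ANALYSIS

Throughout, $M\ge4$ is even, and the controller knows $M,L,\gamma,\sigma$. Worst cases range over all dimensions and all instances satisfying the following assumptions.

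**Assumption 4.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $0<\gamma\le1/L$.

**Assumption 4.2 (Bounded deviations).** Each $f_i$ is differentiable and $\|g_i-\mu\|\le\sigma$, where $\sigma>0$.

Define

$$U_m=\frac{L\gamma^2\sigma^2}{2m},\qquad r(b,m)=\frac{(m-b)_+}{m+b}.$$

The descent lemma (see Anonymous, 2027, Theorem 4.3) gives

$$\Phi(m)\le-\tfrac\gamma2\|\mu\|^2+U_m.\tag{3}$$

Thus $U_m$ is the scale on which the descent decision is made. With full access, an error of $U_m$ is attainable without any uploads.

**Prediction beyond the pool.** Let $\mathcal R(b,m)$ be the infimum, over full-access controllers with budget $b$, of the worst-case value of $\mathbb E|\widehat\Phi-\Phi(m)|$.

**Theorem 4.3 (Extrapolation law).** *Under Assumptions 4.1 and 4.2, for all $1\le b,m\le M$,*

$$r(b,m)-\frac mM\ \le\ \frac{\mathcal R(b,m)}{U_m}\ \le\ r(b,m)+\frac mM+\frac{25}{\min\{b,m\}^{1/4}}.$$

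*If $f$ is required to be convex, both bounds hold after multiplication by $1/2$. The lower bounds hold in dimension at most $1+M^2/2$.*

For $1\ll m\ll M$, half a cohort leaves an error of $U_m/3$, and a whole cohort leaves $o(U_m)$. ISP's subset average does not achieve the latter when $b/m$ is bounded. For $f(y)=Ly^2/2$ and $g_i=\pm\sigma$, the squared pool mean makes that average fluctuate by order $(m/b)U_m$, even with unlimited Monte Carlo depth. Appendices A and B prove the two bounds.

**Finding the count.** The same construction shows that the cap cannot be lifted.

**Theorem 4.4 (No count can be located beyond the pool).** *Fix integers $1\le b<B$. For every sufficiently large even $M$, there are a convex function $f$ and two distributions over federations with global objective $f$, all satisfying Assumptions 4.1 and 4.2, such that:*

1. *$m^\star=b+1$ for every federation in the first distribution;*
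2. *$B<m^\star\le M$ for every federation in the second;*
3. *the observations of any full-access controller with budget $b$ have the same law under both.*

On some instance, therefore, the controller fails with probability at least $1/2$ to return a count in $[m^\star,\frac B{b+1}m^\star]$. The responses in this theorem are close to zero. The next result covers responses separated from zero.

**Testing descent with a margin.** Fix $\eta\in(0,1)$. Let $b_\eta$ be the least budget that finds the sign of $\Phi(m)$ with probability at least $2/3$ on every instance with $|\Phi(m)|\ge\eta U_m$.

**Theorem 4.5 (Upload cost of a descent test).** *Under Assumptions 4.1 and 4.2, suppose that $m/M\to0$, $L\gamma\to0$ and $L\gamma m\to\infty$.*

*(a) With either span access or full access,*

$$b_\eta=\Big(\frac{1-\eta}{1+\eta}+o(1)\Big)m.$$

*(b) If $f$ is required to be quadratic, then with span access,*

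$$b_\eta=\Theta_\eta\Big(\sqrt{m/(L\gamma)}\Big)=o(m).$$

By part (a), knowing the entire global objective saves nothing to leading order. Part (b) shows that a quadratic model does permit substantial extrapolation. The proof is in Appendix C.

## 5 CONCLUSION

Under smoothness and bounded deviations alone, a client-count search must collect essentially a full cohort to predict that cohort consistently. A smaller pool incurs the error fraction $(m-b)/(m+b)$, and this constant is attained. Larger savings require more structure, of which a quadratic objective is one example. Our results cover a single adaptation with exact evaluations, and we do not claim that the remainder exponent $1/4$ is optimal.

# Appendix

Appendix A builds the hard federations. Appendix B analyzes the full-access estimator. Appendix C treats span access and the descent test. We call a function *1-smooth* if its gradient is 1-Lipschitz.

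## A LOWER BOUNDS FROM A SHARED SECRET

### A.1 Prescribing curvature along directions

**Lemma A.1 (Angular interpolation).** *Let $y_j$ be finitely many nonzero vectors, and let $\lambda_j>0$ satisfy*

$$\frac{\langle y_j,y_k\rangle^2}{\|y_j\|^2\|y_k\|^2}\le\frac{\lambda_k}{\lambda_j}\quad\text{for all }j,k.\tag{4}$$

*Put $h_j=\lambda_j/(1+\lambda_j)$. There is a convex 1-smooth $G$ with $0\le G(y)\le\frac12\|y\|^2$ and $G(y_j)=\frac12h_j\|y_j\|^2$ for all $j$.*

*Proof.* Let $a_k=\frac12h_k(1-h_k)\|y_k\|^2$, and define

$$\varphi(\zeta)=\max\Big\{0,\ \max_k\big[(1-h_k)\langle y_k,\zeta\rangle-a_k\big]\Big\},\qquad G(y)=\max_\zeta\Big\{\langle y,\zeta\rangle-\tfrac12\|\zeta\|^2-\varphi(\zeta)\Big\}.$$

As the conjugate of a 1-strongly convex function, $G$ is convex and 1-smooth. Since $\varphi\ge0$ and $\varphi(0)=0$, we have $0\le G\le\frac12\|\cdot\|^2$.

Keeping only the $j$th term of $\varphi$ gives

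$$G(y_j)\le\tfrac12h_j^2\|y_j\|^2+a_j=\tfrac12h_j\|y_j\|^2.$$

For the reverse inequality, (4) gives

$$(1-h_k)h_j\langle y_k,y_j\rangle\le2\sqrt{a_ja_k}\le a_j+a_k.$$

Hence $\varphi(h_jy_j)\le a_j$. Choosing $\zeta=h_jy_j$ yields $G(y_j)\ge\frac12h_j\|y_j\|^2$. □

### A.2 The federations

Choose a prime field $\mathbb F$ with $M/2<|\mathbb F|\le M$, and regard $1,\dots,M/2$ as distinct elements of it. For $s\in\{-1,+1\}$, let $\mathcal P_s$ be the polynomials of degree $b$ over $\mathbb F$ with leading coefficient $s$.

A *word of class $s$* is a vector $w\in\{-1,0,1\}^{[M/2]\times\mathbb F}$ supported on the graph $\{(i,p(i))\}$ of some $p\in\mathcal P_s$. Its *weight* is $\|w\|^2$. By polynomial interpolation, a word of weight at most $b$ belongs to both classes. A heavier word determines $p$ and belongs to exactly one.

Fix $\lambda_0>0$. Assign to a word of class $s$ and weight $k$ the value

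$$\lambda_s(k)=\lambda_0\Big(\frac{\max\{k,b\}}b\Big)^{s},\qquad\text{and put}\quad h_s(k)=\frac{\lambda_s(k)}{1+\lambda_s(k)}.$$

The assignment is unambiguous. To check (4), take two nonzero words of weights $k\ge k'$.

- If they share a class, their squared cosine is at most $k'/k\le\max\{k',b\}/\max\{k,b\}$.
- Otherwise both weights exceed $b$ and their polynomials differ. Their supports then share at most $b$ coordinates, so their squared cosine is at most $b^2/(kk')$.

In each case, the final bound equals the smaller of the two ratios of their assigned values.

Apply Lemma A.1 to all points $-\gamma\sigma w/m$, where $w$ is a nonzero word and $m\in[M]$. For $\ell\in\{-L,0\}$ and $a\ge0$, set $x=0$ and

$$f(t,y)=at+\tfrac L2t^2+\tfrac\ell2\|y\|^2+(L-\ell)G(y).$$

This function is $L$-smooth, and it is convex when $\ell=0$. Its domain has dimension at most $1+M^2/2$. It does not depend on $s$ or $p$.

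Each polynomial $p\in\mathcal P_s$ defines a federation of $M/2$ pairs of clients:

$$f_{i,\pm}(t,y)=f(t,y)\pm\sigma y_{i,p(i)}.$$

Every client is $L$-smooth and deviates from the global gradient by exactly $\sigma$ at every point.

A cohort has gradient $g(C)=(a,\sigma w/m)$ for a word $w$ of class $s$. Its weight $K\le m$ counts the sampled clients whose partner is not sampled. The law of $K$ does not depend on $p$, and

$$\mathbb EK=\frac{m(M-m)}{M-1}\ge m-\frac{m^2}M.$$

Put $\alpha=\gamma(1-L\gamma/2)a^2$, which can take any nonnegative value. Every federation of class $s$ has response

$$\Phi_s(m)=-\alpha+\frac{\gamma^2\sigma^2}{2m^2}\,\mathbb E\big[K\big(\ell+(L-\ell)h_s(K)\big)\big].\tag{5}$$

**Lemma A.2 (Perfect indistinguishability).** *If $p$ is uniform on $\mathcal P_s$, the law of the observations of a full-access controller with budget $b$ does not depend on $s$.*

*Proof.* Contacting $(i,\pm)$ reveals only $p(i)$. On the span of the received gradients, $y$ is supported on coordinates already revealed. Clients from uncontacted pairs therefore have loss equal to $f$ on that span.

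All observations are thus determined by the controller's randomness and at most $b$ adaptively chosen values of $p$. The $b$ lower coefficients of $p$ are independent and uniform. Each of the first $b$ new values is consequently uniform given the previous ones, for either $s$. □

The same proof applies if contacted clients reveal their entire loss functions.

### A.3 Consequences

*Proof of the lower bounds in Theorem 4.3.* Take $\lambda_0=1$, so that $h_s(k)=\frac12(1+s\,r(b,k))$. The function $\psi(k)=k\,r(b,k)$ is 1-Lipschitz: it vanishes for $k\le b$, and has derivative $1-2b^2/(k+b)^2$ for $k>b$. Hence

$$\frac{\mathbb E\psi(K)}m\ge\frac{\psi(m)-(m-\mathbb EK)}m\ge r(b,m)-\frac mM.\tag{6}$$

By (5),

$$\tfrac12\big(\Phi_+(m)-\Phi_-(m)\big)=\frac{L-\ell}{2L}\,U_m\,\frac{\mathbb E\psi(K)}m.$$

By Lemma A.2, any estimate has the same law in both classes. Its expected absolute error in one of them is therefore at least this half-gap. Take $\ell=-L$ for the general bound and $\ell=0$ for the convex bound. □

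*Proof of Theorem 4.4.* Take $\ell=0$, $\lambda_0=1/M$ and $\alpha=L\gamma^2\sigma^2\lambda_0/(2(b+1))$. For each fixed $m\le B$, we have $\mathbb P(K=m)\to1$ as $M\to\infty$. Equation (5) then gives

$$\frac{2\Phi_s(m)}{L\gamma^2\sigma^2\lambda_0}\longrightarrow\frac1m\Big(\frac{\max\{m,b\}}b\Big)^s-\frac1{b+1}.$$

The limit is positive for $m\le b$ in both classes, and for all $m\le B$ when $s=+1$. For $s=-1$ and $m=b+1$, it equals $-1/(b+1)^2$. These finitely many signs hold for all large $M$. Also $\Phi_s(M)=-\alpha<0$. Lemma A.2 completes the proof. □

## B MATCHING UPPER BOUND

Let $X,X_1,X_2,\dots$ be independent uniform draws from the list $((g_i-\mu)/\sigma)_{i\le M}$. Then $\mathbb EX=0$ and $\|X\|\le1$. Write

$$S_k=\sum_{j\le k}X_j,\qquad S_C=\sum_{i\in C}\frac{g_i-\mu}\sigma,\qquad\beta=\frac{2m}{m+n},$$

where $n\le m$. Note that $\beta^2n\le m$.

### B.1 Rescaling a smaller cohort

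**Lemma B.1 (Rescaling).** *For every 1-smooth $F$,*

$$|\mathbb EF(S_C)-\mathbb EF(\beta S_n)|\le\frac m2\Big(r(n,m)+\frac mM\Big).$$

*Proof.* If $\mathbb E[Y'\mid Y]=Y$, a Taylor expansion at $Y$ gives

$$|\mathbb EF(Y')-\mathbb EF(Y)|\le\tfrac12\big(\mathbb E\|Y'\|^2-\mathbb E\|Y\|^2\big).\tag{7}$$

Let $v=\mathbb E\|X\|^2\le1$. Complete the distinct indices drawn in $S_m$ uniformly to an $m$-set $C$. By symmetry, $C$ is uniform and $\mathbb E[S_m\mid C]=S_C$. Since $\mathbb E\|S_C\|^2=vm(M-m)/(M-1)$, inequality (7) gives

$$|\mathbb EF(S_m)-\mathbb EF(S_C)|\le\frac{m^2}{2M}.$$

Next put $Y'=\frac m{m+n}(S_m+S_n)$. Then $\mathbb E[Y'\mid S_m]=S_m$ and $\mathbb E[Y'\mid S_n]=\beta S_n$. Two applications of (7) give

$$|\mathbb EF(S_m)-\mathbb EF(\beta S_n)|\le\frac v2\left(\frac{2m^2(m+3n)}{(m+n)^2}-m-\frac{4m^2n}{(m+n)^2}\right)=\frac{vm}2\cdot\frac{m-n}{m+n}.\qquad\square$$

### B.2 Estimating an expectation from one sum

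**Lemma B.2 (Dimension-free resampling).** *Let $F$ be 1-smooth with $F(0)=0$ and $\nabla F(0)=0$. Put $T(y)=\mathbb E_ZF(W(y))$, with $W$ as in (1). Then*

$$\mathbb E\big|T(X_{1:n})-\mathbb EF(S_n)\big|\le12n^{3/4}.$$

*Proof.* Let $\Sigma=\mathbb EXX^\top$, so $\operatorname{tr}\Sigma\le1$. Restricting to its range, we may assume that $\Sigma$ is invertible. Write

$$A=A(\Sigma),\qquad D=D(\Sigma),\qquad W_0=AS_n+\sqrt nDZ,\qquad T_0=\mathbb E_ZF(W_0).$$

For every $V\succeq0$ we have $\|A(V)VA(V)\|_{\rm op}\le\tau/4$. We bound the bias of $T_0$, its variance, and the effect of estimating $\Sigma$.

**Step 1: bias.** Following Lindeberg's method, replace the summands $X_k$ one at a time by $AX_k+DZ_k$, where the $Z_k$ are independent standard Gaussians. Both vectors have mean zero and covariance $\Sigma$. By smoothness, the first replacement changes the expectation by at most 1.

After $j\ge1$ replacements, the other summands add up to $y_0+\sqrt jDZ$, with $y_0$ independent of $Z$. Condition on $y_0$, and put $H(y)=\mathbb E_ZF(y_0+y+\sqrt jDZ)$. This function is infinitely differentiable. Gaussian integration by parts gives

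$$\nabla^2H(y)u=j^{-1/2}\,\mathbb E\big[\langle D^{-1}u,Z\rangle\,\nabla F(y_0+y+\sqrt jDZ)\big],$$

$$\operatorname{tr}\big(D^2\nabla^2H(y)\big)=j^{-1/2}\,\mathbb E\big\langle DZ,\nabla F(y_0+y+\sqrt jDZ)\big\rangle.$$

As functions of $y$, these are Lipschitz with constants $\|D^{-1}u\|/\sqrt j$ and $1/\sqrt j$, respectively.

Take $u=(I-A)X$. Diagonalizing $\Sigma$ shows that

$$\|D^{-1}u\|^2=\langle X,(\Sigma+2\tau I)^{-1}X\rangle\le\frac1{2\tau}.$$

The segment from $AX$ to $X$ lies in the unit ball. Expanding $\langle\nabla H(\cdot),u\rangle$ at zero and integrating along this segment gives

$$\Big|H(X)-H(AX)-\langle\nabla H(0),u\rangle-\langle\nabla^2H(0)u,AX+\tfrac u2\rangle\Big|\le\frac1{2\sqrt{\tau j}}.$$

The first inner product has mean zero. The second has mean $\frac12\operatorname{tr}(D^2\nabla^2H(0))$, because $D^2=\Sigma-A\Sigma A$.

For the replacement vector, the heat equation gives

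$$\mathbb EH(AX+DZ)-\mathbb EH(AX)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(D^2\nabla^2H(AX+\sqrt tDZ)\big)\,dt.$$

Since $\mathbb E\|AX+\sqrt tDZ\|^2\le1$, this is within $1/(2\sqrt j)$ of the same quantity $\frac12\operatorname{tr}(D^2\nabla^2H(0))$. Summing over the replacements,

$$|\mathbb ET_0-\mathbb EF(S_n)|\le1+\sqrt n\,(1+\tau^{-1/2})\le3n^{3/4}.$$

**Step 2: variance.** Now let $H(y)=\mathbb E_ZF(y+\sqrt nDZ)$, so that $T_0=H(AS_n)$. Put $Y_k=A(S_n-X_k)$. Smoothness gives

$$\big|T_0-H(Y_k)-\langle\nabla H(Y_k),AX_k\rangle\big|\le\tfrac12.$$

Since $\|\nabla F(y)\|\le\|y\|$, we have $\mathbb E\|\nabla H(Y_k)\|^2\le n$. Moreover, $Y_k$ is independent of $X_k$. The Efron–Stein inequality yields

$$\operatorname{Var}T_0\le\sum_k\mathbb E\big(T_0-H(Y_k)\big)^2\le2n\Big(\frac{\tau n}4+\frac14\Big)\le n^{3/2}.$$

**Step 3: unknown covariance.** Let $\widehat\Sigma=\frac1n\sum_kX_kX_k^\top$, so $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/n$. The map $D$ acts on eigenvalues by

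$$t\longmapsto\frac{t\sqrt{t+2\tau}}{t+\tau},$$

whose derivative lies in $[0,2/\sqrt\tau]$. A scalar Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. Therefore

$$\big\|\sqrt n\,(D(\widehat\Sigma)-D)Z\big\|_{L^2}\le2\tau^{-1/2}.\tag{8}$$

Let $\Gamma=(\Sigma+\tau I)^{-1}$. The resolvent identity gives

$$(A-A(\widehat\Sigma))S_n=A(\widehat\Sigma)(\widehat\Sigma-\Sigma)\Gamma S_n.$$

With $\zeta_{jk}=(X_jX_j^\top-\Sigma)\Gamma X_k$ and $\omega_k=\langle X_k,\Gamma X_k\rangle\le1/\tau$, we have

$$(\widehat\Sigma-\Sigma)\Gamma S_n=\frac1n\sum_{j\ne k}\zeta_{jk}+\frac1n\sum_k\omega_kX_k-\frac1n\Sigma\Gamma S_n.$$

We bound the three terms after multiplication by the contraction $A(\widehat\Sigma)$.

- For $j\ne k$, the vector $\zeta_{jk}$ has conditional mean zero given either variable. Terms with different unordered index pairs are thus orthogonal. Also $\mathbb E\|\zeta_{12}\|^2\le\operatorname{tr}(\Sigma\Gamma\Sigma\Gamma)\le1/\tau$. The first term has $L^2$ norm at most $\sqrt{2/\tau}$.
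- The second has norm at most $\|A(\widehat\Sigma)\widehat\Sigma A(\widehat\Sigma)\|_{\rm op}^{1/2}\max_k\omega_k\le\frac12\tau^{-1/2}$.
- The third has norm at most $1\le\tau^{-1/2}$.

Together with (8), these give $\|W(X_{1:n})-W_0\|_{L^2}\le5\tau^{-1/2}$. Both vectors have $L^2$ norm at most $\sqrt{2n}$. Since $|F(y)-F(y')|\le\frac12(\|y\|+\|y'\|)\|y-y'\|$, Cauchy–Schwarz gives

$$\mathbb E|T(X_{1:n})-T_0|\le5\sqrt{2n/\tau}\le8n^{3/4}.$$

The three steps contribute at most $(3+1+8)n^{3/4}$. □

*Proof of the upper bounds in Theorem 4.3.* Let $c=x-\gamma\mu$ and $F(y)=\frac m{2U_m}Q_c(\sigma y/m)$. This function is 1-smooth and vanishes with its gradient at zero. We have

$$\Phi(m)=f(c)-f(x)+\frac{2U_m}m\,\mathbb EF(S_C).$$

Algorithm 1 replaces $\mathbb EF(S_C)$ by $\beta^2T(X_{1:n})$, where $T$ is formed from the 1-smooth function $F(\beta\,\cdot)/\beta^2$. Lemmas B.1 and B.2, with $\beta^2n\le m$, give

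$$\mathbb E|\widehat\Phi-\Phi(m)|\le U_m\Big(r(b,m)+\frac mM+24n^{-1/4}\Big).$$

If $f$ is convex, apply this estimate to $f-\frac L4\|\cdot-x\|^2$, which is $L/2$-smooth. Subtracting this quadratic from every client leaves the uploads unchanged. Its own response is

$$\frac{L\gamma^2}4\big(\|\mu\|^2+q_m\sigma^2\,\mathbb E\|X\|^2\big),\qquad q_m=\frac{M-m}{m(M-1)}\le\frac1m.$$

Estimating $\mathbb E\|X\|^2$ by its sample mean adds an expected error of at most $U_m/(2\sqrt n)$. □

## C THE DESCENT TEST

### C.1 Estimation within the span

**Lemma C.1 (Gradient norm).** *The estimator (2) satisfies*

$$\mathbb E\big|\widehat N-\|\mu\|^2\big|\le\frac{\|\mu\|(\sigma+\|\mu\|)}n.$$

*Proof.* Given the earlier uploads, each summand of (2) has mean $\|\mu\|^2$. Hence

$$\operatorname{Var}\widehat N\le\frac1{n^2}\,\mathbb E\sum_k\langle\mu,(I-P_{k-1})z_k\rangle^2.$$

The vectors $(I-P_{k-1})z_k$ are mutually orthogonal and have norms at most $\sigma+\|\mu\|$. Bessel's inequality bounds the sum by $\|\mu\|^2(\sigma+\|\mu\|)^2$. □

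**Lemma C.2 (Uncentered uploads).** *In the setting of Lemma B.2, for every fixed $\nu\in\mathbb R^d$,*

$$\mathbb E\big|T(X_{1:n}+\nu)-T(X_{1:n})\big|\le15n^{3/2}\|\nu\|+50n^2\|\nu\|^2.$$

*Proof.* Suppose first that $\|\nu\|\le1$. The shift changes the empirical second-moment matrix by at most $3\|\nu\|$ in Frobenius norm. The maps $A(\cdot)$ and $D(\cdot)$ have Lipschitz constants at most $1/\tau$ and $2/\sqrt\tau$. Thus

$$\|W(X_{1:n}+\nu)-W(X_{1:n})\|_{L^2}\le(n+3n+6n^{3/4})\|\nu\|\le10n\|\nu\|.$$

If $\|\nu\|>1$, the two vectors have $L^2$ norms at most $4n\|\nu\|$ and $\sqrt{2n}$, so the final bound still holds. Now apply Cauchy–Schwarz to

$$|F(y')-F(y)|\le\|y\|\,\|y'-y\|+\tfrac12\|y'-y\|^2.\qquad\square\tag{9}$$

For the rest of the appendix, put

$$\nu=\frac\mu\sigma,\qquad\kappa=\sqrt m\,\|\nu\|,\qquad\chi=\frac{\gamma\|\mu\|^2}{U_m}=\frac{2\kappa^2}{L\gamma},\qquad\Lambda=U_m+|\Phi(m)|.$$

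Inequality (3) gives $(1+\chi)U_m\le3\Lambda$. Both $\kappa$ and $\kappa^2$ are at most $\sqrt{L\gamma}\,(1+\chi)$. Since $\gamma\|\mu\|\sigma=U_m\sqrt{2\chi m/(L\gamma)}$, Lemma C.1 implies

$$\gamma\,\mathbb E\big|\widehat N-\|\mu\|^2\big|\le\frac6n\sqrt{\frac m{L\gamma}}\;\Lambda.\tag{10}$$

### C.2 Smooth objectives

*Proof of Theorem 4.5(a).* For the lower bound, use Appendix A with $\ell=-L$, $\lambda_0=1$ and $\alpha=0$. By (5) and (6), if $r(b,m)\ge\eta+m/M$, the two classes have opposite signs and both satisfy the margin. Lemma A.2 then limits the average success probability to $1/2$, even with full access. Hence $r(b_\eta,m)<\eta+m/M$, which gives $b_\eta\ge(\frac{1-\eta}{1+\eta}-o(1))m$.

For the upper bound, fix $0<\eta'<\eta$. Run the span version of Algorithm 1 with $n=\lceil\frac{1-\eta'}{1+\eta'}m\rceil$, so that $r(n,m)\le\eta'$. With $F(y)=\frac m{2U_m}Q_x(\sigma y/m)$,

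$$\Phi(m)=-\gamma\|\mu\|^2+\frac{2U_m}m\,\mathbb EF(m\nu+S_C).$$

In units of $U_m$, the error in estimating the second term has four parts.

- Removing the shift $m\nu$ costs at most $2\kappa+\kappa^2$, by (9).
- Rescaling costs at most $\eta'+m/M$, by Lemma B.1.
- Resampling costs at most $24n^{-1/4}$ in expectation, by Lemma B.2.
- Using uncentered uploads costs at most $30\kappa+100\kappa^2$ in expectation, by Lemma C.2.

The first two bounds are deterministic. Combining all four with (10) gives $|\widehat\Phi-\Phi(m)|\le\eta'U_m+\mathcal E$ for a random variable $\mathcal E\ge0$ satisfying

$$\mathbb E\mathcal E=O\Big(n^{-1/4}+\frac mM+\sqrt{L\gamma}+\frac1n\sqrt{\frac m{L\gamma}}\Big)\Lambda=o(\Lambda),$$

uniformly over instances. When $|\Phi(m)|\ge\eta U_m$, a wrong sign requires

$$\mathcal E\ge|\Phi(m)|-\eta'U_m\ge\tfrac12(\eta-\eta')\Lambda.$$

By Markov's inequality, this has probability $o(1)$. Letting $\eta'\uparrow\eta$ completes the proof. □

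### C.3 Quadratic objectives

*Proof of Theorem 4.5(b).* Now $Q_x$ is a quadratic form with $|Q_x(g)|\le\frac12L\gamma^2\|g\|^2$. The finite-population covariance identity gives

$$\Phi(m)=-\gamma\|\mu\|^2+(1-q_m)Q_x(\mu)+q_m\,\mathbb EQ_x(z_1).$$

Use the estimator $\widehat\Phi=-\gamma\widehat N+\frac{q_m}n\sum_kQ_x(z_k)$. The omitted middle term is at most $\frac12L\gamma\chi U_m$ in absolute value. The sample mean contributes an expected error of at most $(2+\chi)U_m/\sqrt n$. With (10),

$$\mathbb E|\widehat\Phi-\Phi(m)|=O\Big(L\gamma+n^{-1/2}+\frac1n\sqrt{\frac m{L\gamma}}\Big)\Lambda.$$

Under the margin, $|\Phi(m)|\ge\eta\Lambda/2$. Markov's inequality shows that $n=O_\eta(\sqrt{m/(L\gamma)})$ uploads suffice.

For the lower bound, take $d=2$ and $x=0$. Put $\sigma_1^2=\frac{1+\eta}2\sigma^2$ and $\sigma_2^2=\frac{1-\eta}2\sigma^2$. For $J\subseteq[M]$, let

$$f_i(y)=\tfrac L2\|y\|^2+(-1)^i\sigma_1y_1+\mathbf 1\{i\in J\}\,\sigma_2y_2.$$

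Both assumptions hold. If $J=\varnothing$, then $\Phi(m)=mq_m\frac{1+\eta}2U_m$, which is eventually at least $\eta U_m$.

Alternatively, let $J$ be uniform of size $\lceil\pi M\rceil$, where

$$\pi=2\sqrt{\frac{L\gamma}{(1-\eta)m}}.$$

Then $\frac\gamma2\|\mu\|^2\ge2U_m$, so (3) gives $\Phi(m)\le-U_m$. In the stated regime $\pi\to0$ and $\pi M\to\infty$, so eventually $|J|/M\le2\pi<1$.

Until a member of $J$ is contacted, the span lies in the first coordinate axis. On that axis, every client loss is the same in the two cases. Couple the two runs using the same controller randomness. The clients contacted when $J=\varnothing$ are independent of the random set $J$, so the runs differ with probability at most $2\pi b$. Success probability $2/3$ in both cases requires $2\pi b\ge1/3$. Hence $b_\eta=\Omega_\eta(\sqrt{m/(L\gamma)})$. □
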